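\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bU}{\mathbf U}
\newcommand{\uh}{\widehat u}
\newcommand{\cl}{\overline}

\begin{document}

\title{\bf Sharp Limits of Gauss--Newton Hypergradients for Mesh-Free
Semilinear Elliptic Solvers and Their Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bilevel method of Song, Zeng, Zhang, and Zhang tunes mesh-free solvers for
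partial differential equations (PDEs). It computes hypergradients by a few
minimum residual (MINRES) steps, preconditioned by the Gauss--Newton (GN)
matrix. We determine the worst-case accuracy of this computation for monotone
semilinear elliptic equations on the cube $(0,1)^d$, $d\ge2$. We assume
collocation points spread evenly at a scale $h$, a trial space sampled stably
at that scale, and a bounded approximate solution. For training residual
$\varepsilon$ and unit boundary weight, the preconditioned Hessian differs from
the identity by $O(\chi)$ in the Frobenius norm, where
$\chi=\varepsilon h^{1-d/2}$. Conversely, every symmetric perturbation of norm
at most $c\chi$ and order at most $ch^{1-d}$ occurs, bordered by a zero row and
column, at a stationary point for some trial space and forcing. If the
preconditioned spectrum stays away from zero and $\chi^2\le s+1\lesssim h^{1-d}$,
the worst relative adjoint residual after $s$ steps is
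$(\Theta(\chi)/\sqrt{s+1})^{s+1}$. Dimension two is therefore critical. For
$d=2$, a small residual gives superlinear convergence uniformly in the
resolution. For $d\ge3$ and any fixed $\varepsilon$ and $s$, we construct
instances, adapted to the training and validation points, on which the method
performs gradient ascent on a quadratic validation objective. For $3\le d\le7$,
a boundary weight of order at least $h^{-(d-2)/4}$ is necessary and sufficient
to restore the uniform Hessian bound.
\end{abstract}

\section{Introduction}

Kansa methods, random feature methods, and physics-informed neural networks
(PINNs) fit a trial function to PDE and boundary residuals at scattered points.
Their accuracy depends on lengthscales, features, and weights, which can be
tuned on held-out points by bilevel optimization \cite{nelsen,song}. Each
hypergradient then requires a linear solve with the Hessian of the fitting
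problem. For a nonlinear PDE, this Hessian is the sum of the GN matrix and a
second-order term that is linear in the residual. Since a useful solver has a
small residual, one expects the GN matrix to be a good substitute for the
Hessian, or at least a good preconditioner. We show that the truth of this
expectation depends on the space dimension.

\subsection{Problem Setting}

Let $d\ge2$ and $\Omega=(0,1)^d$. We consider
\begin{equation}\label{eq:pde}
-\Delta u+\varphi(u)=f\quad\text{in }\Omega,\qquad u=g\quad\text{on }\partial\Omega,
\end{equation}
where $f$ and $g$ are continuous and $\varphi\in C^3(\R)$ is nondecreasing and
not affine. The three elliptic examples in \cite{song} have this form.
Example~A has $\varphi(u)=u^3$ and $d=2$. Examples~B and~E have
$\varphi(u)=100u-10\cos u$, with $d=2$ and $d=5$, respectively.

The trial function is $\uh=\sum_j\beta_j\psi_j$, with finitely many linearly
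independent $\psi_j\in C^2(\cl\Omega)$. Let $\pi_I$ and $\pi_\partial$ be
probability measures on $\Omega$ and $\partial\Omega$, with $L^2$ norms
$\|\cdot\|_I$ and $\|\cdot\|_\partial$. Usually they are the empirical measures
of the training points. The lower-level objective is
\[
\mathcal E(\beta)=\frac12\|\rho\|_I^2+\frac{\alpha^2}{2}\|\uh-g\|_\partial^2
+\frac12\beta^\top\mathbf R\beta,\qquad \rho:=-\Delta\uh+\varphi(\uh)-f,
\]
with boundary weight $\alpha\ge1$ and regularization matrix $\mathbf R\succeq0$.
Its Hessian is $\bH=\bB+\bS$, where, for $w=\sum_ja_j\psi_j$,
\begin{equation}\label{eq:forms}
\begin{aligned}
a^\top\bB a=B(w,w)&:=\|-\Delta w+\varphi'(\uh)w\|_I^2
+\alpha^2\|w\|_\partial^2+a^\top\mathbf Ra,\\
a^\top\bS a=S(w,w)&:=\int_\Omega\rho\,\varphi''(\uh)\,w^2\,d\pi_I .
\end{aligned}
\end{equation}
Here $\bB$ is the GN matrix, and $\bS$ is the term written
$\Delta_{\rm GN}$ in \cite{song}. The preconditioned Hessian is $\bI+\bK$, where
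\[
\bK:=\bB^{-1/2}\bS\bB^{-1/2}.
\]
The spectrum of $\bK$ does not depend on the basis of the trial space. We ask
which matrices $\bK$ can occur when $\|\rho\|_I\le\varepsilon$.

\subsection{Related Work and Motivations}

Nelsen et al.~\cite{nelsen} linearize the fitting problem and thereby drop
$\bS$. Song et al.~\cite{song} keep $\bS$ and apply $s$ steps of
$\bB$-preconditioned MINRES. Their Theorem~3.8 bounds the hypergradient error in
terms of the final adjoint residual, and their Corollary~4.10 bounds the PDE
error under the hypothesis that this residual meets a tolerance. They do not
estimate the $s$ needed to meet it. Their Remark~3.9 observes that the error
from dropping $\bS$ is controlled by no tolerance, but gives no lower bound.

For general nonlinear least squares, $\bS$ is bounded by the residual times a
Lipschitz constant of the Jacobian, and is then compared with the least
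eigenvalue of $\bB$ \cite{dennis}. Yudin and Gasnikov \cite{yudin} prove
complexity bounds in terms of such constants. Rhee and Byun \cite{rhee} study
GN accuracy and indefinite Hessians in low-cost sets of ridge-regularized
problems. For PINNs, Bonfanti et al.~\cite{bonfanti} show that the residual
Hessian need not vanish at infinite width. Esteve-Yag\"ue et al.~\cite{esteve}
exhibit spurious critical points caused by a degenerate linearization. In our
setting the linearization is uniformly stable, and the question is how $\bK$
depends on the resolution.

The mechanism comes from the boundary penalty. An $L^2$ penalty controls the
error in $H^{1/2}$ and in no higher Sobolev norm \cite{muller}. Correspondingly,
harmonic extension maps $L^2$ boundary data into $L^{2d/(d-1)}$ \cite{hang}.
To bound $\int\rho w^2$ for $\rho\in L^2$ one needs $w\in L^4$, and
$2d/(d-1)\ge4$ only for $d\le2$. On holomorphic functions in the disk, forms of
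this type are Toeplitz operators, whose Schatten classes were characterized by
Luecking \cite{luecking}. That theorem is the closest continuous analogue of
our planar upper bound.

We also use three known tools. The passage from a Frobenius bound to
superlinear Krylov convergence goes back to Winther \cite{winther}; see
\cite{herzog} for MINRES. Tridiagonal hard instances and adversarial rotations
are standard in information-based complexity \cite{nemirovsky}; see
\cite{derezinski} for recent randomized lower bounds. Prescribing eigenvalues by
compression is an elementary case of the Fan--Pall theorem \cite{fanpall}. To
our knowledge, the set of matrices that PDE collocation can present to these
tools has not been determined before.

\subsection{Our Approach and Contributions}

We assume that the training points are spread evenly at a scale $h$, that they
sample the trial space stably, and that $\uh$ is bounded
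(Assumptions~\ref{ass:sampling} and~\ref{ass:stable}). Define
\begin{equation}\label{eq:chi}
\chi:=\varepsilon\alpha^{-2}h^{1-d/2},\qquad
\cl\chi:=\chi+\varepsilon\,\iota_d(h),\qquad
\iota_d(h):=\begin{cases}1,&d\le7,\\ \log^{3/2}(e/h),&d=8,\\ h^{4-d/2},&d\ge9.\end{cases}
\end{equation}
For $\alpha=1$, the quantities $\chi$ and $\cl\chi$ are comparable in every
dimension, and a grid of $N$ interior points gives
$\chi=\varepsilon N^{1/2-1/d}$. Under these assumptions we prove the following.

\begin{enumerate}
\item We show that $\|\bK\|_F\le C\cl\chi$, with no dependence on the number of
trial functions or on their conditioning (Theorem~\ref{thm:upper}).

\item For every admissible training set, we realize every symmetric matrix of
Frobenius norm at most $c\chi$ and order at most $ch^{1-d}$ as $\bK$, up to a
zero row and column, at an exact stationary point (Theorem~\ref{thm:realize}).
The trial space and the forcing are built for this purpose.

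\item For $\alpha=1$ and $\chi^2\le s+1\lesssim h^{1-d}$, with the spectrum of
$\bI+\bK$ bounded away from zero, we obtain the worst-case adjoint residual
$(\Theta(\chi)/\sqrt{s+1})^{s+1}$. The lower bound extends to all deterministic
methods that access $\bH$ only through $s$ products
(Theorem~\ref{thm:minres}).

\item For exact lower-level solves and no damping, we show that small $\cl\chi$
removes the adjoint tolerance from the asymptotic PDE error bound of
\cite{song} (Corollary~\ref{cor:floor}). For $d\ge3$, no fixed residual level
and fixed $s$ can do so: on instances adapted to the collocation points, the
computed direction points uphill (Theorem~\ref{thm:ascent}).
\end{enumerate}

For the continuous loss in dimension $d\ge3$, we also obtain indefinite Hessians
at arbitrarily small residual for Gaussian, sine-feature, and polynomial trial
spaces.

\subsection{Organization}

Section~\ref{sec:alg} recalls the adjoint solver and states the assumptions.
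Section~\ref{sec:curv} characterizes $\bK$, and Section~\ref{sec:adjoint}
derives the consequences for hypergradients and PDE errors. Standard trial
spaces are treated in Section~\ref{sec:examples}. Section~\ref{sec:concl} lists
open questions.

\section{Algorithm and Assumptions}\label{sec:alg}

\subsection{Hypergradient Computation by Preconditioned MINRES}

Let the fitting problem depend on design parameters $\omega$, and let
$\beta^\star(\omega)$ be a $C^1$ branch of stationary points with $\bH$
nonsingular. The validation objective $\mathcal J(\beta,\omega)$ is defined as
$\mathcal E$ is, but on the validation points and with $\alpha=1$ and
$\mathbf R=0$. Put $\Phi(\omega)=\mathcal J(\beta^\star(\omega),\omega)$ and
$b=\nabla_\beta\mathcal J$.

Algorithm~1 of \cite{song} approximates $\bH^{-1}b$. It starts from
$v_0=\bB^{-1}b$ and returns either $v_0$ or the $s$th $\bB$-preconditioned
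MINRES iterate $v_s$, according to a tolerance test. Write
\[
r_j:=b-\bH v_j,\qquad
d_j:=\nabla_\omega\mathcal J-\nabla^2_{\omega\beta}\mathcal E\,v_j,\qquad
\|r\|_*:=\|\bB^{-1/2}r\|.
\]
To isolate the adjoint error, we use exact arithmetic, zero damping, and exact
lower-level responses. By the definition of MINRES,
\begin{equation}\label{eq:minres}
\|r_j\|_*=\min_{\deg p\le j,\ p(0)=1}\|p(\bI+\bK)\,\bK\,\bB^{-1/2}b\|.
\end{equation}
The exact adjoint $\bH^{-1}b$ yields $\nabla\Phi$, and
$D\beta^\star=-\bH^{-1}\nabla^2_{\beta\omega}\mathcal E$. Hence
\begin{equation}\label{eq:hg}
d_j-\nabla\Phi=-(D\beta^\star)^\top r_j.
\end{equation}

\subsection{Sampling and Stability Conditions}

Let $1/h$ be a positive integer. Partition $\Omega$ into cubes $Q$ of side $h$
and $\partial\Omega$ into $(d-1)$-dimensional cubes $F$ of side $h$, assigning
shared boundaries arbitrarily. These cells are used only in the analysis.

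\begin{assumption}[Even sampling]\label{ass:sampling}
There is $\Lambda\ge1$ such that all cells satisfy
\[
\Lambda^{-1}\le h^{-d}\pi_I(Q)\le\Lambda,\qquad
\Lambda^{-1}\le h^{1-d}\pi_\partial(F)\le\Lambda.
\]
\end{assumption}

This holds with $\Lambda=2d$ for the uniform measures and for any set with one
point in each cell. By Chernoff's inequality, it holds with $\Lambda=4d$ and
high probability for independent uniform points, provided that each cell
receives at least $C\log(e/h)$ points on average.

\begin{assumption}[Boundedness and discrete stability]\label{ass:stable}
We have $\|\uh\|_\infty\le U$, and every $w$ in the trial space satisfies
\[
\|w\|_h^2:=h^d\sum_Q\sup_Q|\Delta w|^2+\alpha^2h^{d-1}\sum_F\sup_F|w|^2
\le\Gamma^2B(w,w).
\]
\end{assumption}

In particular, $\bB\succ0$. The assumption excludes trial functions that are
invisible at the training points. To check that it is an oversampling
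condition, we recall the representation
\begin{equation}\label{eq:green}
w=G(-\Delta w)+\sum_\Sigma P_\Sigma w,\qquad
P_\Sigma w(x)=\int_\Sigma P(x,z)w(z)\,dz,
\end{equation}
for $w\in C^2(\cl\Omega)$. Here $\Sigma$ runs over the $2d$ faces, and $G$ and
$P$ are the Green and Poisson kernels of $\Omega$. Domain monotonicity gives
$0\le G(x,y)\le C|x-y|^{2-d}$ for $d\ge3$, and a logarithmic bound for $d=2$. If
$\Sigma\subset\{x_d=0\}$ and $x=(x',t)$, comparison with the half-space gives
\begin{equation}\label{eq:poisson}
0\le P(x,z)\le p_t(x'-z'),\qquad p_t(\xi):=c_d\,t\,(t^2+|\xi|^2)^{-d/2}.
\end{equation}
We use that $\int p_t=1$, $\int p_t^2=Ct^{1-d}$, and $p_t*p_\tau=p_{t+\tau}$.

\begin{proposition}\label{prop:oversample}
Fix a trial space, $\alpha\ge1$, and $\uh$ with $\|\uh\|_\infty\le U$. Let
$h\to0$, and let the training measures converge weakly to the uniform ones. Then
Assumption~\ref{ass:stable} eventually holds with $\Gamma$ depending only on $d$
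and $\max_{|t|\le U}\varphi'(t)$.
\end{proposition}

\begin{proof}
Put $Lw=-\Delta w+\varphi'(\uh)w$. Since $\varphi'\ge0$, the maximum principle
gives $|w|\le G|Lw|+\sum_\Sigma P_\Sigma|w|$. The kernel bounds and Young's
inequality then give
$\|w\|_{L^2(\Omega)}\le C(\|Lw\|_{L^2(\Omega)}+\|w\|_{L^2(\partial\Omega)})$.
Therefore
\[
\|\Delta w\|_{L^2(\Omega)}^2+\alpha^2\|w\|_{L^2(\partial\Omega)}^2
\le C\bigl(\|Lw\|_{L^2(\Omega)}^2+\alpha^2\|w\|_{L^2(\partial\Omega)}^2\bigr).
\]
The left side is positive definite and is the limit of $\|w\|_h^2$. The bracket
is at most $2d$ times the limit of $B(w,w)$. Both limits are uniform on the unit
sphere of the trial space, which proves the claim.
\end{proof}

\section{Sharp Analysis of the Second-Order Term}\label{sec:curv}

In this section, we place the set of attainable matrices $\bK$ between two
Frobenius balls. For $\alpha=1$, their radii differ by a constant factor.

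\subsection{A Frobenius Bound for Stable Trial Spaces}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:sampling} and~\ref{ass:stable} hold, and let
$\|\rho\|_I\le\varepsilon$. Then
\[
\|\bK\|_F\le C_0\cl\chi,\qquad
C_0=C(d,\Lambda)\,\Gamma^2\max_{|t|\le U}|\varphi''(t)|.
\]
The trial function need not be stationary.
\end{theorem}

\begin{proof}
Put $V=\rho\,\varphi''(\uh)$ and $\mathcal H=L^2(|V|\,d\pi_I)$. Give the trial
space $X$ the inner product $B$, and let $E:X\to\mathcal H$ be the inclusion
map. Then $\bK$ represents $E^*\operatorname{sign}(V)E$. Hence
$\|\bK\|_F\le\|E\|_4^2$, where $\|\cdot\|_4$ is the Schatten $4$-norm.

Consider a map $T$ from a Hilbert space into $\mathcal H$ of the form
$(Tw)(x)=\langle\ell_x,w\rangle$, with $\sup_x\|\ell_x\|<\infty$. Put
$k(x,y)=\langle\ell_x,\ell_y\rangle$, and let $N(T)$ be the norm on $L^2(\pi_I)$
of the integral operator with kernel $k^2$. Then
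\begin{equation}\label{eq:s4}
\|T\|_4^4=\iint k(x,y)^2|V(x)||V(y)|\,d\pi_I(x)\,d\pi_I(y)\le N(T)\|V\|_I^2 .
\end{equation}
Suppose that $\|Tw\|_I^2\le a_1\|w\|^2$ and $\sup|Tw|^2\le a_2\|w\|^2$ for all
$w$. Then $\int k(x,y)^2\,d\pi_I(y)=\|T\ell_x\|_I^2\le a_1a_2$, and the Schur
test gives
\begin{equation}\label{eq:ab}
N(T)\le a_1a_2 .
\end{equation}
We split $E$ according to \eqref{eq:green} and estimate each piece.

\emph{Step 1: cells adjacent to a face.}
Fix $\Sigma\subset\{x_d=0\}$. Let $T_1w=P_\Sigma w$ on the cells adjacent to
$\Sigma$, and $T_1w=0$ elsewhere. Index these cells and their bases $F_l$ by
points of $\mathbb Z^{d-1}$. By \eqref{eq:poisson}, on the cell with index $i$,
\[
|T_1w|\le M_i:=C\sum_l(1+|i-l|)^{-d}\sup_{F_l}|w|.
\]
The convolution kernel is summable on $\mathbb Z^{d-1}$, so
$\sum_iM_i^2\le C\Gamma^2\alpha^{-2}h^{1-d}B(w,w)$. We may thus take
$a_2=C\Gamma^2\alpha^{-2}h^{1-d}$ and $a_1=\Lambda h^da_2$. By \eqref{eq:s4} and
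\eqref{eq:ab},
\begin{equation}\label{eq:T1}
\|T_1\|_4^2\le C\Gamma^2\alpha^{-2}h^{1-d/2}\|V\|_I.
\end{equation}

\emph{Step 2: the remaining cells.}
The map $T_2=P_\Sigma-T_1$ is the trace map $X\to L^2(\Sigma)$, which has norm
at most $\Gamma/\alpha$, followed by a map
$\widetilde T_2:L^2(\Sigma)\to\mathcal H$. Let $x=(x',t)$ and $y=(y',\tau)$ lie
in the remaining cells, so that $t,\tau\ge h$. The kernel associated with
$\widetilde T_2$ satisfies
\[
0\le k(x,y)=\int_\Sigma P(x,z)P(y,z)\,dz\le p_{t+\tau}(x'-y').
\]
The function $y\mapsto p_{t+\tau}(x'-y')^2\tau^{-1/2}$ varies by a bounded
factor on each of these cells. Integrating over them and using
Assumption~\ref{ass:sampling}, we obtain
\[
\int k(x,y)^2\tau^{-1/2}\,d\pi_I(y)
\le C\int_0^\infty(t+\tau)^{1-d}\tau^{-1/2}\,d\tau
=Ct^{2-d}t^{-1/2}\le Ch^{2-d}t^{-1/2}.
\]
The weighted Schur test gives $N(\widetilde T_2)\le Ch^{2-d}$. Since
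$\|T_2\|_4\le(\Gamma/\alpha)\|\widetilde T_2\|_4$, the bound \eqref{eq:T1} also
holds for $T_2$.

\emph{Step 3: the volume potential.}
For $d\le3$, the norm $\|G(x,\cdot)\|_{L^2}$ is bounded. Thus \eqref{eq:ab}
applies to $w\mapsto G(-\Delta w)$ with $a_1=a_2=C\Gamma^2$.

For $d\ge4$, write this map as $T_3+T_4$, where $T_3$ uses the part of $G$ with
$|x-y|<h$. Then $|T_3w(x)|$ is at most $Ch^2$ times the supremum of $|\Delta w|$
over the cell of $x$ and its neighbors. Hence \eqref{eq:ab} applies with
$a_1=C\Gamma^2h^4$ and $a_2=C\Gamma^2h^{4-d}$, and
$N(T_3)^{1/2}\le C\Gamma^2h^{4-d/2}\le C\Gamma^2\iota_d(h)$.

The map $T_4$ is $-\Delta:X\to L^2(\Omega)$, which has norm at most $\Gamma$,
followed by a map $\widetilde T_4$ with
\[
0\le k(x,y)\le C(\gamma*\gamma)(x-y),\qquad \gamma(z):=(h+|z|)^{2-d}e^{-|z|}.
\]
Translations of length $O(h)$ change $\gamma$, and hence $\gamma*\gamma$, by a
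bounded factor. The Schur test and Young's inequality give
\[
N(\widetilde T_4)^{1/2}\le C\|\gamma*\gamma\|_{L^2}\le C\|\gamma\|_{L^{4/3}}^2
\le C\Bigl(\int_0^\infty(h+r)^{(5-d)/3}e^{-r}\,dr\Bigr)^{3/2}\le C\iota_d(h).
\]
In every dimension, the squared Schatten norm of the volume part is therefore at
most $C\Gamma^2\iota_d(h)\|V\|_I$. The triangle inequality for $\|\cdot\|_4$
completes the proof.
\end{proof}

\subsection{Realization of Prescribed Hessians}

We now prove the converse. Fix $u_0\ne0$ with $\varphi''(u_0)\ne0$, and put
$q=\varphi'(u_0)\ge0$. In the constructions below, constants depend only on $d$,
$\Lambda$, $\varphi$, and $u_0$. We use exact solutions of the linearized
equation that concentrate at boundary points. The GN form sees only their
traces, whereas $S$ also sees their values in the adjacent cells.

\begin{theorem}\label{thm:realize}
There are $c\in(0,\frac12]$ and $\Gamma_0$ with the following property. Let the
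training measures satisfy Assumption~\ref{ass:sampling}, and let $\alpha\ge1$,
$\varepsilon>0$, and $\mathbf R=0$. Let $\bK_0$ be a symmetric $m\times m$
matrix with
\[
1\le m\le ch^{1-d},\qquad \|\bK_0\|_F\le c\chi .
\]
Then there are a constant function $\psi_0$ and functions
$\psi_1,\dots,\psi_m,f\in C^\infty(\cl\Omega)$ such that, for $g\equiv u_0$, the
trial function $\uh\equiv u_0$ is a stationary point of $\mathcal E$. At this
point, Assumption~\ref{ass:stable} holds with $\Gamma=\Gamma_0$ and $U=|u_0|$,
and
\[
\|\rho\|_I\le\varepsilon,\qquad \bB=\bI,\qquad \bK=0\oplus\bK_0 .
\]
\end{theorem}

\begin{proof}
\emph{Step 1: boundary dipoles.}
For $\lambda\ge0$ and $x\ne0$, define
\[
W_\lambda(x):=c_d'\,x_d\int_0^\infty\tau^{-d/2-1}e^{-\lambda\tau-|x|^2/(4\tau)}\,d\tau,
\]
normalized so that $W_0(x)=x_d|x|^{-d}$. This is a multiple of the
$x_d$-derivative of the fundamental solution of $-\Delta+\lambda$. Hence
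$\Delta W_\lambda=\lambda W_\lambda$. For $x_d>0$, the value $W_\lambda(x)$ is
positive and decreases with $\lambda$.

Among the centers of the cells on the face $\{x_d=0\}$, consider a sublattice of
spacing $Lh$, where the integer $L\ge3$ is fixed below. Choose from it $m+2$
\emph{positive sites} in $[\frac18,\frac38]^{d-1}$ and $m+2$ \emph{negative
sites} in $[\frac58,\frac78]^{d-1}$. This is possible for small $c$, because
$m+2\le3ch^{1-d}$ and $h^{d-1}\le c$. For a site $y_j$, let $Q_j$ be the cell
above it, let $i_j\in\mathbb Z^{d-1}$ be its tangential index, and put
\[
w_j(x):=W_{qh^2}\bigl((x-y_j)/h+e_d\bigr).
\]
Then $w_j\in C^\infty(\cl\Omega)$ and $(-\Delta+q)w_j=0$. Since
$W_{qh^2}\ge W_q$ in the upper half-space, we have $w_j\ge c_1>0$ on
$\cl{Q_j}$. Since $W_{qh^2}\le W_0$ there, we also have
\begin{equation}\label{eq:decay}
0<w_j(x)\le\frac{C\,l}{(l+|i-i_j|)^d},\qquad
w_j(x)\le\Bigl(\frac{h}{|x-y_j|}\Bigr)^{d-1},
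\end{equation}
whenever $x$ lies in the closed cell with tangential index $i$ in the layer
$(l-1)h\le x_d\le lh$.

\emph{Step 2: stability.}
Let $J$ be any set of sites and let $w=\sum_{j\in J}\xi_jw_j$. For arbitrary
points $x_i\in\cl{Q_i}$, the matrix $(w_j(x_i))_{i,j\in J}$ has diagonal entries
at least $c_1$. By \eqref{eq:decay}, its off-diagonal row and column sums are at
most $CL^{-d}$. Fix $L$ so that these sums are at most $c_1/2$. The least
singular value of the matrix is then at least $c_1/2$, so
\begin{equation}\label{eq:riesz}
\sum_{j\in J}\min_{\cl{Q_j}}w^2\ge\frac{c_1^2}{4}\|\xi\|^2 .
\end{equation}
The first bound in \eqref{eq:decay} is summable over $i$, uniformly in $l$. By
Young's inequality, the sum of $\sup w^2$ over the closed cells of any one layer
is at most $C\|\xi\|^2$. This also covers the face $\{x_d=0\}$. On the other
faces, the second bound gives $w^2\le Cmh^{2d-2}\|\xi\|^2$, so the sum over
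their $O(h^{1-d})$ cells is again at most $C\|\xi\|^2$. Using
\eqref{eq:riesz}, $\Delta w=qw$, and the fact that there are $1/h$ layers, we
obtain
\begin{equation}\label{eq:equiv}
C^{-1}h^{d-1}\|\xi\|^2\le\|w\|_\partial^2\le Ch^{d-1}\|\xi\|^2,\qquad
\|w\|_h^2\le C\alpha^2h^{d-1}\|\xi\|^2 .
\end{equation}
At $\uh\equiv u_0$ we have $B(w,w)=\alpha^2\|w\|_\partial^2$. Thus
$\|w\|_h^2\le CB(w,w)$.

\emph{Step 3: the residual.}
Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $\bK_0$ in order of
decreasing modulus. Put
\[
a_{i+2}:=|\lambda_i|+\|\bK_0\|_F/\sqrt m\quad(1\le i\le m),\qquad a_1=a_2=a_3 .
\]
This sequence is nonincreasing, and
\begin{equation}\label{eq:a}
\sum_ia_i^2\le12\|\bK_0\|_F^2,\qquad \sum_ia_i\le6m\,a_{m+2}.
\end{equation}
For each site, take a smooth cutoff with values in $[0,1]$ that equals $1$ on
$\cl{Q_j}$ and is supported in the concentric cube of side $2h$. Divide it by
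its $\pi_I$-integral and call the result $\theta_j$. The supports are disjoint,
and Assumption~\ref{ass:sampling} gives
\[
\int\theta_j\,d\pi_I=1,\qquad \|\theta_j\|_I^2\le\Lambda h^{-d},\qquad
\int_{Q_j}\theta_j\,d\pi_I\ge3^{-d}\Lambda^{-2}.
\]
Label these functions $\theta_i^\pm$, $1\le i\le m+2$, according to the sign of
the site. With a constant $C_1$ fixed below, set
\[
\rho:=\frac{C_1\alpha^2h^{d-1}}{\varphi''(u_0)}\sum_{i=1}^{m+2}a_i(\theta_i^+-\theta_i^-),
\qquad f:=\varphi(u_0)-\rho .
\]
Then $\rho$ is the interior residual of $\uh\equiv u_0$, and
$\int\rho\,d\pi_I=0$.

Let $X_k^\pm$ be the span of the dipoles at the first $k$ sites of the given
sign. Take $w=\sum_j\xi_jw_j\in X_k^+$. By \eqref{eq:riesz},
\[
\sum_ia_i\int\theta_i^+w^2\,d\pi_I\ge c_2a_k\|\xi\|^2 .
\]
The supports of the $\theta_i^-$ are at distance at least $1/8$ from the
positive sites. Hence \eqref{eq:decay} and \eqref{eq:a} give
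\[
\sum_ia_i\int\theta_i^-w^2\,d\pi_I\le Cm^2h^{2d-2}a_k\|\xi\|^2
\le Cc^2a_k\|\xi\|^2 .
\]
Take $c$ so small that $Cc^2\le c_2/2$. By \eqref{eq:equiv}, and by the same
argument on $X_k^-$, we can fix $C_1$, independently of $c$, so that
\begin{equation}\label{eq:pm}
\pm S(w,w)\ge a_kB(w,w)\qquad(w\in X_k^\pm).
\end{equation}
Moreover, $\|\rho\|_I\le CC_1\alpha^2h^{d/2-1}\|\bK_0\|_F\le CC_1c\,\varepsilon$.
This is at most $\varepsilon$ after a last decrease of $c$.

\emph{Step 4: compression.}
Let $Y$ consist of the combinations $w$ of all the dipoles that satisfy
$B(1,w)=S(1,w)=0$. If $\bK_0=0$, then $S=0$, and we take any $m$
$B$-orthonormal elements $\psi_1,\dots,\psi_m$ of $Y$.

Otherwise, all $a_i$ are positive. Since $\dim(X_{i+2}^\pm\cap Y)\ge i$,
inequality \eqref{eq:pm} and the min--max principle give $2m$ $B$-orthonormal
eigenvectors $z_i^\pm$ of the pair $(S,B)$ on $Y$, with eigenvalues
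\[
\lambda_i^+\ge a_{i+2}\ge|\lambda_i|,\qquad
\lambda_i^-\le-a_{i+2}\le-|\lambda_i|\qquad(1\le i\le m).
\]
Choose $t_i\in[0,1]$ with $t_i\lambda_i^++(1-t_i)\lambda_i^-=\lambda_i$. The
functions $\sqrt{t_i}\,z_i^++\sqrt{1-t_i}\,z_i^-$ are $B$-orthonormal, and $S$
has the matrix $\operatorname{diag}(\lambda_i)$ on them. An orthogonal change of
basis gives $\psi_1,\dots,\psi_m$ on which $S$ has the matrix $\bK_0$.

In both cases, put $\psi_0=(q^2+\alpha^2)^{-1/2}$. The definition of $Y$ and
$\int\rho\,d\pi_I=0$ give $\bB=\bI$ and $\bS=0\oplus\bK_0$. Stability follows
from Step~2, from $\|1\|_h^2=2d\alpha^2\le2dB(1,1)$, and from the
$B$-orthogonality of $1$ and $Y$. Finally, the boundary residual vanishes, so
the derivative of $\mathcal E$ in the direction $w$ is
$\int\rho\,(-\Delta w+qw)\,d\pi_I$. This is zero for every dipole and for
constants.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:realize} identify both the critical
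dimension and the critical boundary weight.

\begin{corollary}\label{cor:critical}
Fix $\Lambda\ge2d$, $\Gamma\ge\Gamma_0$, and $U\ge|u_0|$, and consider the
problems that satisfy Assumptions~\ref{ass:sampling} and~\ref{ass:stable}.
\begin{enumerate}
\item[(i)] If $d=2$ and $\|\rho\|_I\le1/(4C_0)$, then
$\frac12\bB\preceq\bH\preceq\frac32\bB$ for every $h$ and $\alpha$.
\item[(ii)] Let $d\ge3$ and $\alpha=1$. For every $\varepsilon>0$, every
symmetric $\bK_0$, and all sufficiently small $h$, the matrix
$\bK=0\oplus\bK_0$ occurs at a stationary point with $\|\rho\|_I\le\varepsilon$.
\item[(iii)] Let $3\le d\le7$ and $\alpha=\alpha(h)$. A bound
$\|\bK\|_F\le C\|\rho\|_I$ holds uniformly as $h\to0$ if and only if
$\liminf_{h\to0}\alpha(h)\,h^{(d-2)/4}>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $\cl\chi\le2\varepsilon$. In (ii) we have $\chi\to\infty$ as
$h\to0$. In (iii), sufficiency follows from Theorem~\ref{thm:upper} with
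$\iota_d=1$, and necessity follows from Theorem~\ref{thm:realize} with $m=1$.
\end{proof}

In the plane, part~(i) derives the Hessian nonsingularity assumed in
\cite[Assumption~3.2]{song} from a small residual. By part~(ii), in higher
dimensions a small residual excludes neither singular Hessians nor saddles of
any index. The weight in part~(iii) is smaller than the classical least-squares
weight $h^{-3/2}$ of Bramble and Schatz \cite{bramble}.

\section{Adjoint Accuracy and End-to-End PDE Error}\label{sec:adjoint}

We first determine the worst-case adjoint residual. We then follow its effect
through the upper-level iteration.

\subsection{Matching Bounds for the Adjoint Solve}

With $c$ from Theorem~\ref{thm:realize}, put $c_*=c/(2\sqrt6)$ and
\[
\Upsilon_s:=\min\Bigl\{1,\frac{c_*\chi}{\sqrt{s+1}}\Bigr\}^{s+1}.
\]
Let $\sigma$ denote the least modulus of an eigenvalue of $\bI+\bK$.

\begin{theorem}\label{thm:minres}
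Let $s\ge0$, and let the training measures satisfy
Assumption~\ref{ass:sampling}.
\begin{enumerate}
\item[(i)] If Assumption~\ref{ass:stable} holds, $\|\rho\|_I\le\varepsilon$, and
$\sigma>0$, then for every $b$,
\[
\|r_s\|_*\le\Bigl(\frac2\sigma\Bigr)^{s}
\Bigl(\frac{C_0\cl\chi}{\sqrt{s+1}}\Bigr)^{s+1}\|b\|_* .
\]
If $C_0\cl\chi\le\frac12$, then $\sigma\ge\frac12$.
\item[(ii)] If $s+2\le ch^{1-d}$, there are an instance of
Theorem~\ref{thm:realize} with $\bH\succ0$ and a vector $b\ne0$ such that
\[
\|r_j\|_*\ge\frac{\sqrt3}{2}\,\Upsilon_s\|b\|_*\qquad(0\le j\le s).
\]
This instance has $\sigma\ge\frac12$ whenever $s+1\ge\chi^2$.
\item[(iii)] Let $2s+3\le ch^{1-d}$. Consider any deterministic method that
receives $\bB$ and $b$ and learns about $\bH$ only through $s$ matrix--vector
products. There is an instance with the properties in (ii) on which the residual
of its output satisfies the same lower bound.
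\end{enumerate}
\end{theorem}

\begin{proof}
Part~(i) follows Winther's argument \cite{winther}. Order the eigenvalues
$\lambda_i$ of $\bK$ by decreasing modulus. If there are at most $s$ of them,
then $r_s=0$. Otherwise, use $p(z)=\prod_{j\le s}(1-z/(1+\lambda_j))$ in
\eqref{eq:minres}. This polynomial vanishes at $1+\lambda_i$ for $i\le s$. For
$i>s$,
\[
|\lambda_i\,p(1+\lambda_i)|
\le|\lambda_{s+1}|\prod_{j\le s}\frac{2|\lambda_j|}{\sigma}
\le\Bigl(\frac2\sigma\Bigr)^s\Bigl(\frac{\|\bK\|_F}{\sqrt{s+1}}\Bigr)^{s+1}
\]
by the arithmetic--geometric mean inequality. Theorem~\ref{thm:upper} and
$\sigma\ge1-\|\bK\|_F$ give the claims.

For (ii), put $n=s+2$ and $t=2\min\{1,c_*\chi/\sqrt{s+1}\}$. Let $\mathbf N$ be
the $n\times n$ matrix with ones on the superdiagonal and zeros elsewhere, and
set
\[
\bA:=(\bI-t\mathbf N)^\top(\bI-t\mathbf N).
\]
This matrix is tridiagonal and positive definite, and
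\[
\|\bA-\bI\|_F^2=(s+1)(2t^2+t^4)\le6(s+1)t^2\le c^2\chi^2 .
\]
Theorem~\ref{thm:realize} gives an instance with $\bB=\bI$ and
$\bH=1\oplus\bA$. If $s+1\ge\chi^2$, then $t\le c/\sqrt6<\frac14$, and so
$\sigma\ge(1-t)^2>\frac12$.

Let $y$ be the unit vector proportional to $(t^{n-1},\dots,t,1)$. Then
$(\bI-t\mathbf N)y$, and hence $\bA y$, is a multiple of $e_n$. Since $t\le2$,
\begin{equation}\label{eq:y1}
y_1=t^{s+1}\Bigl(\sum_{k=0}^{s+1}t^{2k}\Bigr)^{-1/2}
\ge\frac{\sqrt3}{2}\Bigl(\frac t2\Bigr)^{s+1}=\frac{\sqrt3}{2}\Upsilon_s .
\end{equation}
Extend $y$ by $y_0=0$. For any $b\in\operatorname{span}\{e_0,e_1\}$ and
$j\le s$, the iterate $v_j$ lies in $\operatorname{span}\{b,\dots,\bH^jb\}$,
which is orthogonal to $e_n$. Therefore
\begin{equation}\label{eq:yr}
y^\top r_j=y^\top b-(\bH y)^\top v_j=y_1b_1 .
\end{equation}
Taking $b=e_1$ proves (ii).

For (iii), take $m=2s+3$, and let $x_1,\dots,x_s\in\R^{m+1}$ be the queries and
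$x_{s+1}$ the output. We construct orthonormal columns $z_1,\dots,z_n$ of a
matrix $\bU$, all orthogonal to $e_0$, and use
$\bH=\bI+\bU(\bA-\bI)\bU^\top$. Put $z_1=b=e_1$. Once $x_k$ is known, choose
$z_{k+1}$ orthogonal to $z_1,\dots,z_k$ and $x_1,\dots,x_k$. There are at most
$2s+2<m$ such constraints. The vector $\bU^\top x_k$ is supported in its first
$k$ coordinates. Since $\bA$ is tridiagonal, $\bH x_k$ depends only on
$z_1,\dots,z_{k+1}$, so the answers are consistent with the final $\bH$.
Theorem~\ref{thm:realize} realizes this matrix. The output is orthogonal to
$z_n$, and hence $(\bU y)^\top(b-\bH x_{s+1})=y_1$.
\end{proof}

For $\alpha=1$, $\sigma\ge\frac12$, and $\chi^2\le s+1\le ch^{1-d}-1$, the
bounds in (i) and (ii) differ only in the constant that multiplies $\chi$. The
solver of \cite{song} uses $s+1$ products, including one for $r_0$. By (iii),
its rate is optimal among deterministic product-based methods, up to that
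constant and one product. Without a lower bound on $\sigma$, the relative
residual can remain above $\sqrt3/2$ for order $\min\{\chi^2,h^{1-d}\}$ steps.

\subsection{PDE Error Bounds and Their Failure above Dimension Two}

Let $\omega$ range over a compact set $\mathcal W$, and put
$\Phi_\star=\inf_{\mathcal W}\Phi$. Let $\mathbf J_{\mathcal V}$ be the
$\beta$-Jacobian of the validation residual vector, and define the sensitivity
\[
\kappa:=\sup_{\mathcal W}\|\bB^{1/2}D\beta^\star\|\,\|\mathbf J_{\mathcal V}\bB^{-1/2}\|.
\]
As in \cite{song}, we use the Polyak--\L{}ojasiewicz (PL) condition
$\frac12\|\nabla\Phi\|^2\ge\mu_\Phi(\Phi-\Phi_\star)$.

We recall \cite[Theorem~4.5]{song}. Let $R_\star$ be the least squared
population residual along the branch. Suppose that, along the branch, the
solution error is at most $C_{\rm pde}$ times the population residual, and the
squared validation and population residuals differ by at most $\delta^2$. Then
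$2\Phi_\star\le R_\star+\delta^2$, and the solution error at $\omega$ is at most
\begin{equation}\label{eq:oracle}
C_{\rm pde}\bigl(R_\star+2\delta^2+2(\Phi(\omega)-\Phi_\star)\bigr)^{1/2}.
\end{equation}

\begin{corollary}\label{cor:floor}
Assume the hypotheses of \eqref{eq:oracle} and the PL condition. Let
Assumptions~\ref{ass:sampling} and~\ref{ass:stable} hold along the branch with
fixed constants, fixed $\alpha$, and $\|\rho\|_I\le\varepsilon$. Suppose that
\[
\vartheta:=(C_0\cl\chi\kappa)^2/\mu_\Phi<1 .
\]
Let $\omega^{k+1}=\omega^k-\eta\,d_{j_k}(\omega^k)$ with arbitrary $j_k\ge0$.
Assume that the iterates stay in $\mathcal W$, that $\nabla\Phi$ is
$L_\Phi$-Lipschitz on the update segments, and that $0<\eta\le1/L_\Phi$ and
$\eta\mu_\Phi<1$. Then the limit superior of the solution errors is at most
\[
(1-\vartheta)^{-1/2}\,C_{\rm pde}\,(R_\star+2\delta^2)^{1/2}.
\]
\end{corollary}

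\begin{proof}
Taking $p=1$ in \eqref{eq:minres} gives $\|r_j\|_*\le C_0\cl\chi\|b\|_*$. Also,
$\|b\|_*\le\|\mathbf J_{\mathcal V}\bB^{-1/2}\|\sqrt{2\Phi}$. By \eqref{eq:hg},
$\|d_j-\nabla\Phi\|^2\le2\vartheta\mu_\Phi\Phi$. Write $\Phi_k=\Phi(\omega^k)$.
The descent lemma and the PL condition yield
\[
\Phi_{k+1}\le\Phi_k-\frac\eta2\|\nabla\Phi\|^2+\frac\eta2\|d_{j_k}-\nabla\Phi\|^2
\le\bigl(1-\eta\mu_\Phi(1-\vartheta)\bigr)\Phi_k+\eta\mu_\Phi\Phi_\star .
\]
Thus $\limsup_k\Phi_k\le\Phi_\star/(1-\vartheta)$. Insert this into
\eqref{eq:oracle} and use $2\Phi_\star\le R_\star+\delta^2$.
\end{proof}

The additive tolerance term of \cite[Corollary~4.10]{song} has become a constant
factor, even when no MINRES step is taken. For $d=2$, the condition
$\vartheta<1$ involves only $\varepsilon$, $C_0$, and $\kappa^2/\mu_\Phi$. The
next theorem shows that no such condition exists for $d\ge3$.

\begin{theorem}\label{thm:ascent}
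Let the training and validation sets be finite and disjoint, and let both
satisfy Assumption~\ref{ass:sampling}. Let $\alpha=1$, $\mathbf R=0$,
$\varepsilon>0$, $Z>0$, and $s+2\le ch^{1-d}$. There are smooth data, and trial
functions that depend affinely on a scalar
$\omega\in\mathcal W=[-\omega_0,\omega_0]$, with the following properties.
\begin{enumerate}
\item[(i)] There is a branch of nondegenerate local minimizers along which
$\|\rho\|_I\le\varepsilon$ and Assumption~\ref{ass:stable} holds with
$\Gamma=2\Gamma_0$ and $U=|u_0|+1$.
\item[(ii)] We have $\Phi(\omega)=\frac12\mu_\Phi\omega^2$, with
$C^{-1}\le\mu_\Phi\le C$ and $\kappa\le C$.
\item[(iii)] There is $\varrho\ge3\Upsilon_s$ such that
$d_j=(1-\varrho)\Phi'$ on $\mathcal W$ for all $j\le s$.
\item[(iv)] The $L^2(\Omega)$ solution error at $\pm\omega_0$ exceeds $Z$ times
the error at $0$.
\end{enumerate}
In particular, if $d\ge3$ and $\varepsilon$ and $s$ are fixed, then
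$\varrho\ge3$ for all sufficiently small $h$. The update projected onto
$\mathcal W$, with any constant positive step size and any initial value other
than $0$, then reaches $\pm\omega_0$ and stays there.
\end{theorem}

\begin{proof}
Start from the instance and the vector $y$ in Theorem~\ref{thm:minres}(ii). Its
stationary point is $\beta^0e_0$, where $\beta^0=u_0/\psi_0\ne0$. Multiply
$\rho$ by a smooth cutoff with values in $[0,1]$ that equals $1$ at the interior
training points and is supported within distance $\tau$ of them. Call the result
$\rho_\tau$, and put $f=\varphi(u_0)-\rho_\tau$. This does not change
$\mathcal E$. For small $\tau$, the function $\rho_\tau$ vanishes at the
interior validation points.

Let $\langle\cdot,\cdot\rangle_{\mathcal V}$ be the empirical inner product on
the boundary validation points. The first estimate in \eqref{eq:equiv} holds for
every measure that satisfies Assumption~\ref{ass:sampling}. The Gram matrix of
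$\psi_1,\dots,\psi_n$ in this inner product therefore has its spectrum in
$[C^{-1},C]$. Hence their span contains a function $z$ with
\[
\langle z,\psi_j\rangle_{\mathcal V}=\delta_{1j}\quad(1\le j\le n),\qquad
\mu_\Phi:=\langle z,z\rangle_{\mathcal V}\in[C^{-1},C].
\]
Multiply $z$ by a smooth cutoff so that it vanishes near all training points and
all interior validation points, while its values at the boundary validation
points are unchanged. Keep $\psi_1,\dots,\psi_n$ fixed, and replace $\psi_0$ by
\[
\psi_0(\cdot\,;\omega):=\psi_0+\frac{\omega}{\beta^0}
\Bigl(z-4\mu_\Phi\sum_{j=1}^ny_j\psi_j\Bigr).
\]
Since $z$ vanishes near the training points,
\[
\mathcal E(\beta,\omega)=\mathcal E(\bT_\omega\beta,0),\qquad
\bT_\omega:=\bI-\frac{4\mu_\Phi\omega}{\beta^0}\,y\,e_0^\top .
\]
Thus $\beta^\star(\omega)=\beta^0e_0+4\mu_\Phi\omega y$ is a branch of
nondegenerate local minimizers with unchanged training residual. On it,
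\[
\uh=u_0+\omega z,\qquad \bB=\bT_\omega^\top\bT_\omega,\qquad
\bH=\bT_\omega^\top(1\oplus\bA)\bT_\omega,\qquad
\Phi(\omega)=\tfrac12\mu_\Phi\omega^2 .
\]
Since $\bT_\omega y=y$, we have $\|\bB^{1/2}D\beta^\star\|=4\mu_\Phi$. At
$\omega=0$ and for $w=\sum_ja_j\psi_j$,
\[
\|\mathbf J_{\mathcal V}a\|^2=(q\psi_0a_0)^2+\langle w,w\rangle_{\mathcal V}
\le(1+\Lambda\Gamma_0^2)\|a\|^2 .
\]
By continuity, (i) and (ii) hold for a small $\omega_0>0$. This $\omega_0$ does
not depend on $\tau$, because $\bB$ and $\mathbf J_{\mathcal V}$ do not involve
$f$.

For $j\ge1$, the adjoint right-hand side has the components
$b_j=\omega\langle z,\psi_j\rangle_{\mathcal V}=\omega\delta_{1j}$.
Multiplication by $\bT_\omega^{-\top}$ changes only the component $b_0$.
Preconditioned MINRES is invariant under the change of variables $\bT_\omega$,
so \eqref{eq:yr} and $\bT_\omega y=y$ give $y^\top r_j=\omega y_1$ for $j\le s$.
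By \eqref{eq:hg},
\[
d_j=\mu_\Phi\omega-4\mu_\Phi\omega y_1=(1-4y_1)\Phi'(\omega).
\]
Together with \eqref{eq:y1}, this proves (iii) with $\varrho=4y_1$.

Let $u$ solve \eqref{eq:pde}. Testing the equation for $u-u_0$ with $u-u_0$,
and using the monotonicity of $\varphi$ and Poincar\'e's inequality, gives
$\|u-u_0\|_{L^2}\le C\|\rho_\tau\|_{L^2}$. This tends to $0$ with $\tau$. The
error at $\pm\omega_0$ tends to $\omega_0\|z\|_{L^2}>0$, so (iv) holds for small
$\tau$.

Finally, for $d\ge3$ we have $\chi\to\infty$ as $h\to0$, so eventually
$\Upsilon_s=1$. Before projection, each update then multiplies $\omega$ by
$1+\eta\mu_\Phi(\varrho-1)>1$.
\end{proof}

The conclusion holds for every adjoint tolerance, because $d_0=d_s$. On the same
instance, exact hypergradient descent with step size below $1/\mu_\Phi$
converges linearly to $0$. Part~(iii) also shows that the lower bound of
Theorem~\ref{thm:minres} passes to the relative hypergradient error.

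\section{Applications to Standard Trial Spaces}\label{sec:examples}

The preceding lower bounds use purpose-built trial functions. The two examples
below show that the loss of convexity for $d\ge3$ also occurs in standard
spaces. In both, the training measures are the uniform probability measures,
$\alpha=1$, and $\mathbf R=0$.

\subsection{Example I (Kansa and random features): Fixed PDE data}

\begin{proposition}\label{prop:dense}
Let $d\ge3$, and let \eqref{eq:pde} have a solution $u\in C^2(\cl\Omega)$ with
$\varphi''(u(x_0))\ne0$ at some $x_0\in\partial\Omega$. Let
$X_1\subset X_2\subset\cdots$ be trial spaces whose union is dense in
$C^2(\cl\Omega)$. For every $\varepsilon>0$, every $k\ge1$, and all sufficiently
large $M$, there is $\uh\in X_M$ with $\|\rho\|_I<\varepsilon$ and
$\|\uh-u\|_\infty<\varepsilon$ at which $\bH$ has at least $k$ negative
eigenvalues.
\end{proposition}

\begin{proof}
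By continuity and symmetry, we may take $x_0$ in the interior of the face
$\{x_d=0\}$. Let $Y$ be the span of the $k$ harmonic functions
$W_0(\cdot+je_d)$, $1\le j\le k$. They are independent because their poles
differ. Fix a nonzero smooth $\zeta\ge0$ with compact support in $\{x_d>0\}$.
By analyticity and decay, $\|W\|_Y^2:=\int\zeta|\nabla W|^2$ defines a norm on
$Y$. For $A>0$ and $W\in Y$, put
\[
\uh=u+\frac{Ah}{\varphi''(u(x_0))}\,\zeta\Bigl(\frac{x-x_0}{h}\Bigr),\qquad
w=W\Bigl(\frac{x-x_0}{h}\Bigr).
\]
The residual is supported within distance $O(h)$ of $x_0$, where
\[
\rho=-\frac{A}{h\,\varphi''(u(x_0))}(\Delta\zeta)\Bigl(\frac{x-x_0}{h}\Bigr)+O(h).
\]
Thus $\|\rho\|_I=O(h^{d/2-1})\to0$ for fixed $A$. Since
$\Delta(W^2)=2|\nabla W|^2$, integration by parts gives
\[
S(w,w)=h^{d-1}\bigl(-2A+o(1)\bigr)\|W\|_Y^2,
\]
uniformly on $Y$. In the closed half-space,
$|W(\xi)|\le C\|W\|_Y(1+|\xi|)^{1-d}$. Together with $\Delta w=0$, this gives
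$B(w,w)\le C_Yh^{d-1}\|W\|_Y^2$ whenever $Ah\le1$, with $C_Y$ independent of
$A$. Choose $A=C_Y$, and then take $h$ small. The form $B+S$ is negative
definite on a $k$-dimensional space. All the required inequalities are strict,
so they persist when $\uh$ and a basis of this space are approximated in
$C^2(\cl\Omega)$ by elements of $X_M$.
\end{proof}

The density hypothesis holds for Gaussians of any fixed lengthscale whose
centers are dense in $\Omega$. It also holds almost surely for the sine features
of \cite{song} at any fixed scale. In both cases, the closed span contains all
derivatives with respect to the sampled parameters. It therefore contains all
polynomials, multiplied in the first case by a fixed Gaussian.

This separates Examples~B and~E of \cite{song}, which share the nonlinearity
$100u-10\cos u$. Its first two derivatives are bounded, so the constants do not
depend on $U$. For the planar Example~B, Proposition~\ref{prop:oversample} and
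Corollary~\ref{cor:critical}(i) give one $\varepsilon_0>0$ such that
$\|\rho\|_I\le\varepsilon_0$ implies $\bH\succeq\frac12\bB$ in every trial
space. In the five-dimensional Example~E, the solution vanishes on a face and
$\varphi''(0)=10$. By Proposition~\ref{prop:dense}, no such $\varepsilon_0$
exists for its sine features.

\subsection{Example II (polynomials): Saddles with vanishing residual}

The points in Proposition~\ref{prop:dense} need not be stationary. On a ball,
the scaling of Theorem~\ref{thm:realize}, with $h=1/p$, occurs at stationary
points of the full polynomial space.

\begin{proposition}
Let $\Omega$ be the unit ball of $\R^d$, $d\ge3$, and let the trial space consist
of all polynomials of degree at most $p$, where $p\ge10$. For every
$\varepsilon>0$, there is a polynomial $f$ such that, for $g\equiv u_0$, the
function $\uh\equiv u_0$ is stationary, $\|\rho\|_I=\varepsilon$, and
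\[
\lambda_{\min}(\bK)\le-c'\varepsilon\,p^{d/2-1}.
\]
Here $c'>0$ depends only on $d$, $\varphi$, and $u_0$.
\end{proposition}

\begin{proof}
Let $Z_k$ be the zonal harmonic of degree $k$ with pole $e$, normalized by
$Z_k(e)=\|Z_k\|_\partial^2=n_k$. Here $n_k\asymp(1+k)^{d-2}$ is the dimension of
the space of spherical harmonics of degree $k$. Put
\[
w(r\theta)=\sum_{0.9p\le k\le p}r^kZ_k(\theta),\qquad
D=\sum_{0.9p\le k\le p}n_k\asymp p^{d-1}.
\]
This polynomial is harmonic, so $B(w,w)\le(1+q^2)D$.

Products of Gegenbauer polynomials of positive index have nonnegative
linearization coefficients \cite[Lecture~5]{askey}. Thus
\[
\frac{Z_kZ_l}{n_kn_l}=\sum_{j\le k+l}\gamma_{kl}^j\frac{Z_j}{n_j},\qquad
\gamma_{kl}^j\ge0,\qquad \sum_j\gamma_{kl}^j=1,
\]
where only indices with $k+l-j$ even occur. Put $\ell_j=j(j+d-2)$. The gradients
of zonal functions vanish at $e$, so applying the spherical Laplacian there
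gives
\[
\sum_j\gamma_{kl}^j\ell_j=\ell_k+\ell_l\ge1.62\,\ell_p\qquad(0.9p\le k,l\le p).
\]
Since $\ell_j\le4\ell_p$ for $j\le2p$, it follows that
$\sum_{j>p}\gamma_{kl}^j\ge\frac15$.

Let $v$ be the part of $w^2$ of spherical degree greater than $p$. It is a
polynomial, it is orthogonal to the trial space, and $v(re)\ge r^{2p}D^2/5$. By
the Cauchy--Schwarz inequality,
$v(re)^2\le\|v(r\,\cdot)\|_\partial^2\sum_{j\le2p}n_j$. Integration in $r$ gives
$\|v\|_I\ge c''D^2p^{-d/2}$. Set
\[
\rho=-\varepsilon\operatorname{sign}(\varphi''(u_0))\,v/\|v\|_I,\qquad
f=\varphi(u_0)-\rho .
\]
The operator $-\Delta+q$ maps the trial space into itself, so $\uh\equiv u_0$ is
stationary. Finally, $S(w,w)=-\varepsilon|\varphi''(u_0)|\,\|v\|_I$. Division by
$B(w,w)$ proves the claim.
\end{proof}

For suitable forcing, this spectral method therefore has saddle points with
residual $O(p^{1-d/2})$, although the PDE has a unique solution.

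\section{Conclusions and Perspectives}\label{sec:concl}

For stably sampled semilinear elliptic problems on the cube with unit boundary
weight, the quantity $\chi=\varepsilon h^{1-d/2}$ governs the worst-case quality
of GN preconditioning. Up to constants, it is the radius of the set of attainable
Hessian perturbations, and it determines the rate of the adjoint solve. In the
plane, a small residual can replace the adjoint tolerance hypothesis of
\cite{song}. In higher dimensions it cannot, unless further conditions are
imposed; for $d\le7$, a boundary weight of order $h^{-(d-2)/4}$ suffices. Several
questions remain open.

\begin{itemize}
\item The iteration lower bounds use purpose-built trial spaces, and the ascent
example also uses a forcing concentrated near the training points. We do not
know whether these effects occur at minimizers for fixed smooth data and
standard features.

\item For $d\ge8$ and large $\alpha$, the term $\iota_d(h)$ dominates the upper
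bound. We have not proved a matching lower bound for it.

\item In the Burgers examples of \cite{song}, the second-order term contains a
derivative of the trial direction. Its critical scaling requires a separate
analysis.
\end{itemize}

\end{document}
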